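# How Much Distribution Shift Can an Optimal Filter Tolerate? Sharp Margins in White Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence model trained to predict the outputs of many dynamical systems approximates the Bayes filter of its training distribution. We determine how badly the exact Bayes filter can perform when that distribution changes. Consider any finite-energy output process, observed in continuous time through independent white Gaussian noise. Let $\mathcal E$ be the cumulative mean-square error in estimating the noiseless output under the training distribution. If the law of the output moves by $W$ in 2-Wasserstein distance and the measurement noise variance is multiplied by $r\le 1$, the error is at most
$$(\sqrt{\mathcal E}+W)^2+(1-r)\mathcal E .$$
No linearity, stability or dimension assumption is needed, and the bound is best possible. For each $r>1$, no multiple of $\mathcal E$ bounds the error, even for mixtures of two scalar linear systems. Over any Wasserstein ball and all noise levels up to the training level, the worst-case error of the Bayes filter is at most twice that of the best robust causal filter, and the factor two is sharp. In discrete time, both upper bounds hold for one-step prediction, up to explicit factors, when the noiseless training outputs are bounded. The results concern the population optimum of training rather than a finite network.

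*Index Terms:* Nonlinear filtering, distribution shift, robustness, in-context learning.

## I. Introduction

A filter is rarely run under the conditions for which it was designed. For linear systems there is a classical safeguard: if the design noise covariances dominate the true ones, the error of the Kalman filter does not exceed its design value [2], [3]. The proof uses the fact that the Kalman gain does not depend on the data. It does not apply to a nonlinear filter, or to one that must identify the system while filtering it.

Balim, Du, Oymak and Ozay [1] obtain filters of the latter kind by training a transformer on trajectories of many randomly drawn systems. They call it a meta-output-predictor (MOP) and bound its excess risk when training and test systems have the same distribution. They also report that performance deteriorates when the test noise level changes, particularly when it rises, and they ask for training strategies that improve robustness.

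We study the predictor that this training aims at, namely the Bayes filter of the training distribution. Does it keep any guarantee outside that distribution? How much could a different training strategy gain?

**Contributions:** We answer both questions for the cumulative output error, for every finite-energy signal law observed in continuous time through white Gaussian noise.

- Theorem 1 bounds the test error under any Wasserstein shift of the signal law combined with any reduction of the measurement noise. Proposition 1 shows that the bound is the exact worst case. In particular, reducing the noise variance by a factor $r$ can increase the error, by a factor of at most $2-r$.
- For any distribution of linear systems, scaling all noise covariances down by a common factor never increases the error (Theorem 1). Scaling them up can increase it by an arbitrary factor (Proposition 2). Common scaling is the type of shift tested in [1].
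- If the test noise never exceeds the training noise, the Bayes filter is within a factor two of minimax on every Wasserstein ball simultaneously (Theorem 2).

Theorem 3 transfers the upper bounds to the discrete-time model of [1]. The transfer costs explicit factors, and for squared prediction error it needs bounded noiseless training outputs.

**Related Work:** Generalization bounds for learned filters appear in [1], [4], [5]. They do not treat a change of noise level. Verdú [6] and Weissman [7] express the cost of a wrong signal law as a relative entropy between observation laws. Their identities require the correct noise level; in continuous time, different noise levels give mutually singular laws. The discrepancy between correct and misspecified nonlinear filters is studied in [8]. For linear models, Hassibi and Kailath [9] bound the $H^\infty$ norm of the Kalman filter, and [10], [11] design Wasserstein-robust filters.

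Our proof first bounds the filtering error by a log marginal likelihood, as is standard in online learning [12], [13]. It then compares that quantity with mutual information. The closest earlier comparison is due to Haussler and Opper [14]. Used in our argument, it would give the factor $4$ for a pure noise reduction. The new ingredient is Lemma 1, which gives the sharp factor and allows the signal law to change. Its proof combines three familiar devices: the variational form of Bayes' rule [15], the exchangeability of the truth with a posterior sample [16], and a change of measure by an adapted drift [17], [18].

## II. Problem Setup

In [1], a system drawn from a distribution $\mathcal D_{sys}$ generates
$$x_{t+1}=f(x_t)+w_{t+1},\qquad y_t=g(x_t)+v_t\in\mathbb R^m .\tag{1}$$
We assume that all training systems share one measurement noise level, and choose units so that $v_t\sim N(0,I)$. Call $Z_t=g(x_t)$ the *signal*. Let $P$ be the law of the signal trajectory, including the random choice of system. Everything below depends on $\mathcal D_{sys}$ only through $P$.

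We treat two observation models, with noise independent of $Z$.

- **Sampled:** $y_t=Z_t+v_t$ for $t=1,\dots,T$. Signals lie in $H=\mathbb R^{mT}$.
- **Continuous:** $dY_t=Z_t\,dt+dB_t$ on $[0,T]$, with $B$ a standard Brownian motion. Signals lie in $H=L^2([0,T];\mathbb R^m)$.

We write $\|\cdot\|$ for the norm of $H$ and $|\cdot|$ for the Euclidean norm. The law $P$ is arbitrary subject to $\mathbb E\|Z\|^2<\infty$.

In the sampled model, let $p_t$ be the conditional density of $y_t$ given $y_{1:t-1}$ under the training distribution. The population optimum of MOP training is the mean of $p_t$ for squared loss. For the unsquared $\ell_2$ loss used in the experiments of [1], it is the geometric median of $p_t$.

In the continuous model, the *Bayes filter* is given by the Kallianpur–Striebel formula [19]:
$$\pi_t(dz)=\frac1{N_t}\exp\Big(\int_0^t z_s\cdot dY_s-\frac12\int_0^t|z_s|^2ds\Big)P(dz).\tag{2}$$
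Its estimate $\hat z_t$ and reported covariance $\Sigma_t$ are the mean and covariance of $z_t$ under $\pi_t$. We use (2) to define the filter on test data as well. For signals that are constant between sampling instants, it agrees with the sampled Bayes rule at those instants. For a linear Gaussian system, it is the Kalman–Bucy filter.

The *training error* is
$$\mathcal E(P)=\mathbb E\int_0^T|\hat z_t-Z_t|^2dt .$$
In the sampled model it is $\sum_t\mathbb E|Z_t-\mathbb E[Z_t\mid y_{1:t-1}]|^2$. In both cases it is the least error attainable on the training distribution.

**Assumption 1 (Test scenario).** The test signal $\tilde Z$ has a law $Q$ on $H$ with finite second moment. The observations are
$$dY_t=\tilde Z_t\,dt+R_t^{1/2}dB_t\qquad\text{or}\qquad y_t=\tilde Z_t+R_t^{1/2}v_t .$$
The pair $(\tilde Z,R)$ is independent of $B$ or $v$, and $rI\preceq R_t\preceq I$ for some $r\in[0,1]$.

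The noise covariance may therefore vary with time, with the sensor and with the signal. The *test error* is $\mathcal E_{\rm test}=\mathbb E\|\hat z-\tilde Z\|^2$, where $\hat z$ is still computed from $P$ and the training noise level. We measure signal shift by
$$W(P,Q)^2=\min\mathbb E\|\tilde Z-Z\|^2 ,$$
the minimum being over couplings of $P$ and $Q$.

Finally, let $\mathcal J(P)$ be twice the mutual information between $Z$ and its training observations. We write $\mathcal J(U)$ and $\mathcal E(U)$ for these quantities evaluated at the law of $U$. Duncan's theorem [20] states that
$$\mathcal J(P)=\mathcal E(P)\quad\text{in the continuous model.}\tag{3}$$

## III. An Example: Less Noise Can Hurt

We start with a family of examples that can be solved in closed form. For $\lambda\ge2$, let $\mathcal S_\lambda$ be the stable scalar system
$$dZ_t=-(\lambda-1)Z_t\,dt+\sqrt{2\lambda-1}\,dw_t,\qquad Z_0\sim N(0,1).$$
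The variance of $Z_t$ lies in $[1,\nu_\lambda]$, where $\nu_\lambda=(2\lambda-1)/(2\lambda-2)$. The Riccati equation has the constant solution $\Sigma_t=1$. So the training error is $T$, and the Kalman–Bucy estimate is
$$\mu_t=\int_0^te^{-\lambda(t-s)}dY_s .$$

Suppose the observations have noise intensity $r\ge0$. Apply Itô's formula under the integral defining $N_t$ in (2), which Gaussian tails permit. This gives $dN_t/N_t=\mu_t\,dY_t+\frac{r-1}2(\mu_t^2+1)\,dt$, and hence
$$\log N_t=\int_0^t\mu_s\,dY_s-\frac12\int_0^t\mu_s^2\,ds+\frac{r-1}{2}\,t .\tag{4}$$
The last term shows that a noise shift biases the likelihood of a rapidly fluctuating system. Quiet data count against it, and loud data count for it.

**Proposition 1.** Fix $r\in[0,1]$, $\omega\ge0$ and $\epsilon>0$. In the scalar continuous model there are $T$, $P$ and $Q$ with $\mathcal E(P)>0$ and $W(P,Q)\le\omega\sqrt{\mathcal E(P)}$ such that, for $R_t=r$,
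$$\mathcal E_{\rm test}\ge\big[(1+\omega)^2+1-r-\epsilon\big]\,\mathcal E(P).$$

*Proof.* Choose $c$ with $c^2<1-r$, or $c=0$ if $r=1$. Let $P$ select $\mathcal S_\lambda$ or the constant signal $c$, each with probability $1/2$. By (3) and the chain rule for mutual information,
$$T/2\le\mathcal E(P)\le T/2+2\log2 .$$
Obtain $Q$ by multiplying the signal of $\mathcal S_\lambda$ by $1+\omega/\sqrt{\nu_\lambda}$ and leaving the constant signal unchanged. Then $W^2\le\omega^2T/2\le\omega^2\mathcal E(P)$.

Condition on the test signal coming from $\mathcal S_\lambda$, and let $\lambda\to\infty$ with $T$ fixed. Both $\mu_t$ and $\int_0^t\tilde Z_s\,ds$ tend to zero in mean square, uniformly in $t\le T$. By (4), the log likelihood of $\mathcal S_\lambda$ tends in probability to $(r-1)t/2$. That of the constant signal is $cY_t-c^2t/2$. The posterior probability of the constant signal therefore tends to
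$$\beta_t=\Big(1+\exp\big[-c\sqrt r\,B_t-(1-r-c^2)t/2\big]\Big)^{-1},$$
and $\hat z_t-c\beta_t\to0$ in mean square.

The signal $\tilde Z_t$ is centered and independent of $\beta_t$. Hence, removing the conditioning,
$$\liminf_{\lambda\to\infty}\mathcal E_{\rm test}\ge\frac12\int_0^T\big[(1+\omega)^2+c^2\,\mathbb E\beta_t^2\big]dt .$$
For $r<1$ we have $\beta_t\to1$ almost surely as $t\to\infty$. Letting $T\to\infty$ and then $c^2\to1-r$ proves the claim. ∎

For $r<1$, the filter in this example settles on the wrong system although its data are cleaner than in training. The next section shows that no example does worse.

## IV. Theoretical Guarantees

### A. Preliminaries

Besides (3), we use two standard facts.

First, in the sampled model,
$$\mathcal J(P)\le\mathcal E(P).\tag{5}$$
This follows from the chain rule, since the information carried by $y_t$ given the past is at most half the conditional variance of $Z_t$.

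Second, the map $s\mapsto\mathcal J(\sqrt s\,U)$ is nondecreasing and concave, and it vanishes at zero [21].

**Definition 1 (Free energy).** Let $\langle B,z\rangle$ denote $\int_0^Tz_t\cdot dB_t$, or $\sum_tz_t\cdot v_t$ in the sampled model. For $\tilde Z\sim Q$ independent of the noise and $r\in[0,1]$, put
$$\Lambda=\int\exp\Big(\sqrt r\,\langle B,z-\tilde Z\rangle-\tfrac12\|z-\tilde Z\|^2\Big)P(dz),\qquad F_r(P,Q)=-2\,\mathbb E\log\Lambda .$$

We have $\mathbb E\Lambda\le1$, and Jensen's inequality bounds $\log\Lambda$ below by an integrable variable. Thus $F_r$ is finite. Bayes' rule gives $F_1(P,P)=\mathcal J(P)$.

**Definition 2 (Uncertainty set).** For $w\ge0$, let $\mathfrak U_w$ be the set of test scenarios with $W(P,Q)\le w$ and $0\preceq R_t\preceq I$.

### B. Performance Guarantees

Write
$$\Gamma=\big(\sqrt{\mathcal E(P)}+W(P,Q)\big)^2+(1-r)\,\mathcal E(P).$$

**Theorem 1 (Margin).** In the continuous model, under Assumption 1,
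$$\mathcal E_{\rm test}+\mathbb E\int_0^T\operatorname{tr}\big[(I-R_t)\Sigma_t\big]dt\le\Gamma .\tag{6}$$
If $P$ is a mixture of centered Gaussian laws, $Q$ is the law of $\sqrt r\,Z$, and $R_t=rI$, then $\Gamma$ may be replaced by $\mathcal E(P)$.

The second statement covers every distribution of linear systems driven by centered Gaussian noise from a zero initial state, when all noise covariances are multiplied by $r$. By Proposition 1, the general bound cannot be improved for any $r$ or any value of $W/\sqrt{\mathcal E}$, even after dropping the trace term.

For a pure reduction of measurement noise, take $Q=P$ and $R_t=rI$. Let $\mathcal V=\mathbb E\int_0^T\operatorname{tr}\Sigma_t\,dt$ be the error that the filter reports on test data. Then (6) reads
$$\mathcal E_{\rm test}-\mathcal E(P)\le(1-r)\big(\mathcal E(P)-\mathcal V\big).\tag{7}$$
The filter can therefore lose accuracy only by becoming more confident than it was in training. A Kalman filter always reports $\mathcal V=\mathcal E(P)$, so (7) recovers the classical guarantee for its cumulative output error. In general it gives $\mathcal E_{\rm test}\le(2-r)\mathcal E(P)$.

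The next result compares the Bayes filter with filters designed for robustness.

**Theorem 2 (Near-minimax robustness).** In the continuous model, for every $P$ and every $w\ge0$,
$$\sup_{\mathfrak U_w}\mathcal E_{\rm test}\;\le\;2\,\inf_\phi\,\sup_{\mathfrak U_w}\mathbb E\|\phi(Y)-\tilde Z\|^2 .$$
The infimum is over all causal filters, which may depend on $P$ and $w$. No constant smaller than $2$ is valid for all $P$, $T$ and $w$.

The Bayes filter does not use $w$. Thus, once the training noise is set to the largest anticipated level, no change of objective or architecture can improve on its worst-case error over $\mathfrak U_w$ by more than a factor two.

**Theorem 3 (Sampled observations).** In the sampled model, under Assumption 1, the following hold.

(a) Suppose that under $P$ each $Z_t$ lies in a set of diameter at most $\Delta$. Then the mean $\hat z_t$ of $p_t$ satisfies
$$\sum_t\mathbb E|\hat z_t-\tilde Z_t|^2\le(1+\Delta^2/4)\,\Gamma .$$
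Its worst-case error over $\mathfrak U_w$ is at most $2(1+\Delta^2/4)\big(1+w^2/(mT)\big)$ times that of any causal one-step predictor.

(b) For arbitrary $P$, the geometric median $\check z_t$ of $p_t$ satisfies
$$\sum_t\mathbb E\,\frac{|\check z_t-\tilde Z_t|^2}{m+2+|\check z_t-\tilde Z_t|^2}\le\Gamma .$$

(c) For arbitrary $P$, suppose $R_t\preceq\bar rI$ with $\bar r<1$. Then the posterior mean $\hat z_{t|t}$, which also uses $y_t$, satisfies
$$\sum_t\mathbb E|\hat z_{t|t}-\tilde Z_t|^2\le\Gamma/(1-\bar r).$$

In the Gaussian-mixture case of Theorem 1, $\Gamma$ may again be replaced by $\mathcal E(P)$.

If a bounded continuous-time signal is sampled with step $h$, then $\Delta^2=O(h)$ in our units and the number of samples grows like $1/h$. Both extra factors in (a) then tend to one.

The Wasserstein term covers other shifts of the kind considered in [1].

- Suppose the process noise level changes from $\sigma_w$ to $\sigma_w'$ in an $n$-dimensional system satisfying the stability and Lipschitz assumptions of [1], with constants $L_\rho$ and $L_g$. Driving both systems by the same standardized noise gives $W\le L_gL_\rho|\sigma_w-\sigma_w'|\sqrt{nT}$.
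- Suppose the test signal follows one draw from $P$ until time $\tau$ and an independent draw afterwards. Coupling it with the second draw gives $W^2\le2\sum_{t\le\tau}\mathbb E|Z_t-\mathbb EZ_t|^2$. This depends on the length of the outdated part of the prompt, and not on $T$.

### C. Proof of the Main Theorems

All three theorems rest on the following inequality, which holds in both observation models.

**Lemma 1.** Let $(Z,\tilde Z)$ be any coupling of $P$ and $Q$, let $\delta^2=\mathbb E\|\tilde Z-Z\|^2$, and let $r\in[0,1]$.

(a) $F_r(P,Q)\le\big(\sqrt{\mathcal J(P)}+\delta\big)^2+(1-r)\mathcal J(P)$.

(b) $F_0(P,Q)\le2\mathcal J\big((Z+\tilde Z)/2\big)+\delta^2$.

(c) If $P$ is a mixture of centered Gaussian laws and $\tilde Z=\sqrt r\,Z$, then $F_r(P,Q)\le\mathcal J(P)$.

*Proof.* We first take $H=\mathbb R^N$.

*An auxiliary channel.* Write $\xi=(Z,\tilde Z)$, let $\mathsf P$ be its law, and set $D=\tilde Z-Z$. Let $U=Z+\alpha D$, with $\alpha$ to be chosen. Take independent $N$-dimensional Brownian motions $B^1,B^2$ on $[0,1]$, independent of $\xi$. Define
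$$A_s=\sqrt r\,B^1_s+\sqrt{1-r}\,B^2_s,\qquad G_s=sU+A_s,\qquad\hat U_s=\mathbb E[U\mid G_{[0,s]}].$$
Here $s$ is an artificial time along which the whole vector $U$ is gradually revealed. The endpoint $G_1$ is sufficient for $U$, so Duncan's theorem gives
$$\mathbb E\int_0^1\|U-\hat U_s\|^2ds=\mathcal J(U).\tag{8}$$

Draw $\xi'$ from the conditional law of $\xi$ given $G$, independently of everything else given $G$. Primes denote functions evaluated at $\xi'$. The law of $(\xi,\xi',G)$ is symmetric in $\xi$ and $\xi'$. If $\ell$ is the density of this conditional law with respect to $\mathsf P$, then
$$2\,\mathbb E\log\ell(\xi')=\mathcal J(U).\tag{9}$$

For square-integrable $\mathbb R^N$-valued functions $a,b$ of $\xi$, define
$$C(a,b)=\mathbb E\operatorname{tr}\operatorname{Cov}(a,b\mid G)=\mathbb E[a\cdot(b-b')].$$
This form is symmetric and positive semidefinite, and $C(a,a)\le\mathbb E\|a\|^2$. Exchanging $\xi$ and $\xi'$ and using $\mathbb E[a\cdot A_1]=0$ gives
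$$\mathbb E[a'\cdot A_1]=\mathbb E[a'\cdot(G_1-U)]=\mathbb E[a\cdot(G_1-U')]=C(a,U).$$
Given $(\xi,\xi',A)$, the means of $B^1_1$ and $B^2_1$ are $\sqrt r\,A_1$ and $\sqrt{1-r}\,A_1$. Therefore
$$\mathbb E[a'\cdot B^1_1]=\sqrt r\,C(a,U),\qquad\mathbb E[a'\cdot B^2_1]=\sqrt{1-r}\,C(a,U).\tag{10}$$

*A change of measure.* For each fixed value of $\xi'$, put
$$h(\xi')=\sqrt r\,B^1_1\cdot(Z'-\tilde Z)-\tfrac12\|Z'-\tilde Z\|^2,$$
$$k(\xi')=\sqrt{1-r}\int_0^1(U'-\hat U_s)\cdot dB^2_s-\frac{1-r}2\int_0^1\|U'-\hat U_s\|^2ds .$$
The stochastic integral equals $U'\cdot B^2_1-\int_0^1\hat U_s\cdot dB^2_s$, so it is defined for all $\xi'$ at once.

We may take $\Lambda=\int e^h\,d\mathsf P$ in Definition 1. Given $(\xi,B^1)$, the process $\hat U$ is adapted to $B^2$. For fixed $\xi'$, the variable $e^{k}$ is then the terminal value of an exponential local martingale, and its conditional mean is at most one. Hence
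$$\Lambda\ge\mathbb E\Big[\int e^{h+k}\,d\mathsf P\;\Big|\;\xi,B^1\Big].$$
Apply Jensen's inequality to this conditional expectation, and again to the probability measure $\ell\,d\mathsf P$:
$$\mathbb E\log\Lambda\ge\mathbb E\big[h(\xi')+k(\xi')-\log\ell(\xi')\big].\tag{11}$$

*Evaluating the terms.* Expanding $Z'-\tilde Z=(Z'-Z)-D$ gives
$$\mathbb E\|Z'-\tilde Z\|^2=2C(Z,Z)+2C(Z,D)+\delta^2 .$$
The terms $B^1_1\cdot\tilde Z$ and $\int_0^1\hat U_s\cdot dB^2_s$ have mean zero. Also, (8) holds with $U'$ in place of $U$, because $(U',G)$ and $(U,G)$ have the same law. With (10), we obtain
$$2\,\mathbb Eh(\xi')=2rC(Z,U)-2C(Z,Z)-2C(Z,D)-\delta^2,$$
$$2\,\mathbb Ek(\xi')=2(1-r)C(U,U)-(1-r)\mathcal J(U).$$
Substituting these and (9) into (11) yields
$$F_r\le(2-r)\mathcal J(U)+\delta^2+2\big[C(Z,Z)+C(Z,D)-rC(Z,U)-(1-r)C(U,U)\big].\tag{12}$$

*Part (a).* Take $\alpha=0$, so that the bracket equals $C(Z,D)$. The expected integrand in (8) is nonincreasing in $s$, and its final value is $C(Z,Z)$. Thus $C(Z,Z)\le\mathcal J(P)$. Cauchy–Schwarz gives $C(Z,D)\le\delta\sqrt{\mathcal J(P)}$, which proves (a).

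*Part (b).* Take $r=0$ and $\alpha=1/2$. The bracket equals $-C(D,D)/4\le0$.

*Part (c).* Let $Z\sim N(0,K)$ given a random covariance $K$. Write $y=Z+v$, where $v\sim N(0,I_N)$ is the noise in Definition 1, and write $\Lambda_r$ for $\Lambda$. Gaussian integration gives
$$\Lambda_r=e^{r\|v\|^2/2}\int\det(I+K)^{-1/2}\exp\Big(-\frac r2\,y^\top(I+K)^{-1}y\Big)\,\mathbb P(dK).$$
By Bayes' rule,
$$\frac{\Lambda_r}{\Lambda_1}=e^{-(1-r)\|v\|^2/2}\;\mathbb E\Big[\exp\Big(\frac{1-r}2\,y^\top(I+K)^{-1}y\Big)\,\Big|\,y\Big].$$
Both $\|v\|^2$ and $y^\top(I+K)^{-1}y$ have mean $N$. Jensen's inequality gives $\mathbb E\log\Lambda_r\ge\mathbb E\log\Lambda_1=-\mathcal J(P)/2$.

*Infinite dimension.* Project all signals onto the first $N$ vectors of an orthonormal basis. This increases neither $\mathcal J$ nor $\delta$, and it preserves the hypothesis of (c). For fixed $z$ and $\tilde Z$, the integrands in Definition 1 converge in $L^1$ and have mean at most one. Hence $\Lambda^{(N)}\to\Lambda$ in $L^1$. Fatou's lemma for $\Lambda^{(N)}-\log\Lambda^{(N)}\ge0$ gives $F_r\le\liminf_NF_r^{(N)}$, so all three bounds pass to the limit. ∎

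*Proof of Theorem 1.* We (i) bound the error by a log marginal likelihood, (ii) reduce to noise of constant intensity, and (iii) apply Lemma 1.

**Step (i): Bound the error by a log marginal likelihood.** Condition on $(\tilde Z,R)$ and let $V_t=\int_0^tR_s^{1/2}dB_s$. Define
$$L_t(z)=\exp\Big(\int_0^t(z_s-\tilde Z_s)\cdot dV_s-\frac12\int_0^t|z_s-\tilde Z_s|^2ds\Big),\qquad\bar L_t=\int L_t\,dP .$$
The weight in (2) differs from $L_t(z)$ by a factor that does not depend on $z$. Thus $\pi_t=L_tP/\bar L_t$. Itô's formula gives
$$\frac{dL_t(z)}{L_t(z)}=(z_t-\tilde Z_t)\cdot dV_t-\tfrac12(z_t-\tilde Z_t)^\top(I-R_t)(z_t-\tilde Z_t)\,dt .$$
Since $R_t\preceq I$, each $L(z)$ is a positive supermartingale, and so is $\bar L$.

Suppose first that $P$ has bounded support in $H$, so that the stochastic Fubini theorem applies. With $e_t=\hat z_t-\tilde Z_t$,
$$\frac{d\bar L_t}{\bar L_t}=e_t\cdot dV_t-\tfrac12\Big(e_t^\top(I-R_t)e_t+\operatorname{tr}[(I-R_t)\Sigma_t]\Big)dt .$$
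Consequently,
$$-2\,d\log\bar L_t=\Big(|e_t|^2+\operatorname{tr}[(I-R_t)\Sigma_t]\Big)dt-2e_t\cdot dV_t .$$
Localize the last term by stopping times $\tau\le T$. Since $-\log\bar L$ is a submartingale, $-\mathbb E\log\bar L_\tau\le-\mathbb E\log\bar L_T$. Monotone convergence gives
$$\mathbb E\int_0^T\Big(|e_t|^2+\operatorname{tr}[(I-R_t)\Sigma_t]\Big)dt\le-2\,\mathbb E\log\bar L_T .\tag{13}$$

For general $P$, condition it on balls of increasing radius. Since $\mathbb EL_t(z)\le1$, the integral $\int(1+|z_t|^2)L_t\,dP$ is finite almost surely for almost every $t$. The posterior means and covariances therefore converge. Fatou's lemma on the left of (13), and monotone convergence of the unnormalized integrals on the right, extend (13) to $P$. Now average over $(\tilde Z,R)$.

**Step (ii): Reduce to constant noise intensity.** Given $(\tilde Z,R)$, the process $V$ has the law of $\sqrt r\,B+V'$. Here $V'$ is an independent centered Gaussian martingale of intensity $R_t-rI$. The quantity $\log\bar L_T$ is convex in the noise, being the logarithm of an integral of exponentials of affine functions. Jensen's inequality over $V'$ gives
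$$-2\,\mathbb E\log\bar L_T\le F_r(P,Q).\tag{14}$$

**Step (iii): Apply Lemma 1.** Combine (13) and (14) with Lemma 1(a) for an optimal coupling, and use (3). This proves (6). Lemma 1(c) gives the second statement. ∎

*Proof of Theorem 2.* Fix a scenario in $\mathfrak U_w$ and an optimal coupling, and let $U=(Z+\tilde Z)/2$. Inequalities (13) and (14) with $r=0$, followed by Lemma 1(b), give
$$\mathcal E_{\rm test}\le F_0(P,Q)\le2\mathcal J(U)+w^2 .\tag{15}$$

We now construct a scenario on which every filter pays half of this, up to an arbitrarily small relative loss. Let $X$ be a centered Gaussian vector, independent of $(Z,\tilde Z)$. Give it variance $s=3w^2/(4J)$ in each of $J$ orthonormal directions of $H$, and variance zero in the remaining directions. Then
$$\mathbb E\|U+X-Z\|^2\le w^2/4+3w^2/4=w^2 .$$
So the signal $U+X$ with $R_t=I$ belongs to $\mathfrak U_w$.

If $Y$ is the observation of this signal, the chain rule gives
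$$\mathcal J(U+X)=2I(U;Y)+2I(X;Y\mid U).$$
The second term is $J\log(1+s)\ge Js/(1+s)$. For the first, adding independent noise in the remaining directions turns $Y$ into an observation of $U$ in white noise of intensity $1+s$. By data processing and concavity, the first term is at least $\mathcal J(U)/(1+s)$. Hence
$$\mathcal J(U+X)\ge\frac{\mathcal J(U)+3w^2/4}{1+s}\ge\frac{2\mathcal J(U)+w^2}{2(1+s)} .\tag{16}$$
On this scenario every causal filter has error at least $\mathcal E(U+X)=\mathcal J(U+X)$. Let $J\to\infty$ and compare (16) with (15).

For sharpness, take $w=0$. A filter can read $R$ from the quadratic variation of $Y$, add independent noise of intensity $I-R_t$, and then apply (2). Its input has the training distribution. After averaging its estimate over the added noise, its error is at most $\mathcal E(P)$ throughout $\mathfrak U_0$. Proposition 1 with $r=\omega=0$ shows that the error of the Bayes filter can approach $2\mathcal E(P)$. ∎

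*Proof of Theorem 3.* Let $\varphi$ be the standard Gaussian density. Let $q_t$ be the training posterior of $Z_t$ given $y_{1:t-1}$, evaluated on the test data, so that $p_t=q_t*\varphi$. Put
$$\psi_t(u)=-\log\frac{p_t(\tilde Z_t+u)}{\varphi(u)}=-\log\int e^{u\cdot(z-\tilde Z_t)-|z-\tilde Z_t|^2/2}\,q_t(dz).$$
Let $u_t=R_t^{1/2}v_t$. By the chain rule for densities, $\sum_t\psi_t(u_t)$ is the sampled version of $-\log\bar L_T$. Step (ii), Lemma 1 and (5) give
$$2\sum_t\mathbb E\psi_t(u_t)\le F_r(P,Q)\le\Gamma ,\tag{17}$$
with $\mathcal E(P)$ in place of $\Gamma$ in the Gaussian-mixture case.

Condition on $(\tilde Z,R)$ and the past. The function $\psi_t$ is concave and $R_t\preceq I$. Its mean under $N(0,R_t)$ is therefore at least its mean under $N(0,I)$, which equals
$$\kappa_t=\mathrm{KL}\big(N(\tilde Z_t,I)\,\|\,p_t\big).$$
Thus
$$2\sum_t\mathbb E\kappa_t\le F_r(P,Q).\tag{18}$$

*Part (a).* By Hoeffding's lemma, $p_t$ is sub-Gaussian about its mean with variance proxy $b=1+\Delta^2/4$. The variational inequality for relative entropy gives
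$$\theta\cdot(\tilde Z_t-\hat z_t)\le\kappa_t+b|\theta|^2/2\qquad\text{for all }\theta\in\mathbb R^m .$$
Hence $|\hat z_t-\tilde Z_t|^2\le2b\kappa_t$, and (18) proves the first claim. With Lemma 1(b), it also bounds the error by $b\,(2\mathcal J(U)+w^2)$, where $U$ is as in (15). Apply (16) with $J=mT$, and then (5), to obtain the second claim.

*Part (b).* Let $a=|\check z_t-\tilde Z_t|$, which we may assume positive, and let $e=(\check z_t-\tilde Z_t)/a$. The function $y\mapsto e\cdot(\check z_t-y)/|\check z_t-y|$ is bounded by one. It has mean zero under $p_t$, by the first-order condition for the median. By Pinsker's inequality, its mean under $N(\tilde Z_t,I)$ satisfies
$$\mathbb E\,\frac{\zeta}{\sqrt{\zeta^2+\chi}}\le\sqrt{2\kappa_t},$$
where $\zeta\sim N(a,1)$ and $\chi$ is an independent chi-square variable with $m-1$ degrees of freedom.

Given $|\zeta|$, the mean of $\zeta$ is $|\zeta|\tanh(a|\zeta|)\ge0$. Divided by $a$, this is a probability weight, under which $\zeta^2$ has mean $\mathbb E\zeta^3/a=a^2+3$. Jensen's inequality under this weight shows that the left side is at least $a/\sqrt{a^2+m+2}$. Squaring and using (18) proves (b).

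*Part (c).* Let $q_t^+$ be the posterior after observing $y_t$. Jensen's inequality under $q_t^+$ gives
$$\log\int e^{u_t\cdot(z-\tilde Z_t)-\bar r|z-\tilde Z_t|^2/2}\,q_t(dz)\ge-\psi_t(u_t)+\frac{1-\bar r}2\int|z-\tilde Z_t|^2\,q_t^+(dz).$$
The integral on the left has mean at most one, so its logarithm has nonpositive mean. The integral on the right is at least $|\hat z_{t|t}-\tilde Z_t|^2$. Sum over $t$ and use (17). ∎

## V. Shifts That Are Hard to Tolerate

This section shows why the main restrictions are needed. The most important is the direction of the noise shift.

**Proposition 2.** Fix $r>1$ and take $Q=P$ and $R_t=r$ in the scalar continuous model. The ratio $\mathcal E_{\rm test}/\mathcal E(P)$ is unbounded over horizons $T$ and mixtures $P$ of two stable linear systems. The same holds if the test signal is also scaled by $\sqrt r$.

*Proof.* Fix $\lambda\ge\max\{2,r/(r-1)\}$. Let $P$ select $\mathcal S_\lambda$ with probability $p$, and otherwise a system with zero output map. By (3) and the chain rule, $\mathcal E(P)\le pT+2\log2$.

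Condition on the zero signal, which scaling does not affect. Then $Y=\sqrt r\,B$, and $\mu$ is an Ornstein–Uhlenbeck process with stationary variance $r/(2\lambda)$. By (4), the ergodic theorem and the strong law for martingales,
$$\frac{\log N_t}{t}\longrightarrow\frac{r-1}2-\frac r{4\lambda}>0\quad\text{almost surely.}$$
The posterior probability of $\mathcal S_\lambda$ thus tends to one, and $\mathbb E\hat z_t^2\to r/(2\lambda)$. It follows that
$$\liminf_{T\to\infty}\frac{\mathcal E_{\rm test}}{\mathcal E(P)}\ge\frac{(1-p)\,r}{2\lambda p}.$$
Now let $p\to0$. ∎

Theorem 1 and Propositions 1 and 2 together determine the worst case in continuous time. Taking the supremum over all horizons and signal laws with $R_t=rI$, $\mathcal E(P)>0$ and $W(P,Q)\le\omega\sqrt{\mathcal E(P)}$,
$$\sup\frac{\mathcal E_{\rm test}}{\mathcal E(P)}=\begin{cases}(1+\omega)^2+1-r,&0\le r\le1,\\[2pt]\infty,&r>1.\end{cases}$$
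The asymmetry has the same direction as in the experiment of [1]. A filter can explain excess noise as signal, so a system of negligible training probability can take over the posterior. Missing noise offers no comparable reward, as the supermartingale property in Step (i) shows.

**Increased noise in discrete time.** The same failure occurs for bounded sampled signals. In the mixture above, replace $\mathcal S_\lambda$ by an i.i.d. signal uniform on $\{c-\eta,c+\eta\}$, with $c^2=(r-1)\eta^2/2$. On $N(0,r)$ data, its expected log likelihood ratio against the zero signal is $(r-1)\eta^2/4+O(\eta^4)$ per step. For small $\eta$, the prediction therefore tends to $c$. The test error per step is asymptotically at least $(1-p)c^2$, while the training error per step is at most $p(c^2+\eta^2)$.

**Reduced process noise in nonlinear systems.** Here the Wasserstein term cannot be dropped. In (1), take scalar $f=0$, $g(x)=\min\{|x|/\eta,1\}$ and unit process noise. The optimal predictor is a constant $1-O(\eta)$, and $\mathcal E(P)=O(\eta T)$. Without process noise the signal vanishes, and the test error is $(1-O(\eta))T$.

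**Coarse sampling.** A factor of order $\Delta^2$ is necessary in the first bound of Theorem 3(a). Take $\Delta\ge2$ and two phases of lengths $30J$ and $J$.

- The main signal consists of independent uniform signs in the first phase and is zero in the second.
- For $j=1,\dots,J$, an alternative of prior probability $2^{-J-j}$ equals $\Delta$ from step $j$ of the second phase onward, and is zero before.

Then $\mathcal E(P)\le\mathbb E\|Z\|^2\le30J+2^{-J}J\Delta^2$. Test on the main signal without noise. Each step of the first phase multiplies the odds of every alternative by $e^{1/2}/\cosh1>1.06$, so the phase multiplies them by more than $4^J$. At step $j$ of the second phase, alternative $j$ outweighs the main signal, and it also outweighs all later alternatives together. The prediction is therefore at least $\Delta/3$. Letting $J\to\infty$ gives an error ratio of at least $\Delta^2/270$.

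**Finite networks.** Our theorems concern the population optimum. In the sampled model with $Q=P$ and $R_t=rI$, $0<r\le1$, the test density is at most $r^{-mT/2}$ times the training density. A network with cumulative excess squared risk $\eta$ over the population optimum is therefore within $(r^{-mT/2}\eta)^{1/2}$ of that optimum in root mean square on test data. It inherits the first bound of Theorem 3(a) as $\eta\to0$, but we do not obtain a useful rate for long horizons.

## VI. Conclusion

For continuous-time observations in white Gaussian noise, the Bayes filter of any finite-energy signal law has a guaranteed margin against reduced measurement noise and Wasserstein shifts of the signal. We determined this margin exactly for the cumulative output error, and showed that there is no such margin against increased noise. Training at the largest anticipated noise level gives a population optimum within a factor two of the best robust filter on every Wasserstein ball.

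Two questions remain. One is whether an architecture or regularizer can make finite networks inherit these margins at a useful rate. The other is whether comparable guarantees hold in closed loop, where the signal depends on past measurement noise.
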